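# Capacity Achieving Distributions for Gaussian Feedback Channels with Output Memory: A Short Proof of the LQG Separation Principle

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the separation principle of Charalambous, Kourtellaris and Loyka for time-varying Multiple Input Multiple Output (MIMO) linear channels with output memory, feedback, and an average quadratic cost constraint. The noise is independent, Gaussian and nonsingular, the input weight is positive definite, and the initial output is square integrable and known at both ends. The optimal Linear-Quadratic-Gaussian (LQG) control is subtracted from an arbitrary channel input. The second moments of the remainder then determine the cost exactly and bound the directed information, and independent Gaussian remainders attain the bound. This removes the need for a preliminary proof that Markov or linear Gaussian strategies are optimal.

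For time-invariant channels which are stabilizable and detectable, the same two relations give the per unit time limit. This limit is the operational feedback capacity whenever the power exceeds the optimal LQG cost.

## I. Introduction

Charalambous, Kourtellaris and Loyka [1] (see also [2]) study the Finite Transmission Feedback Information (FTFI) capacity

$$
C^{FB}_{A^n\to B^n}(\kappa)\triangleq\sup_{\mathcal P_{[0,n]}(\kappa)} I(A^n\to B^n),\qquad I(A^n\to B^n)\triangleq\sum_{i=0}^n I(A^i;B_i|B^{i-1}) \tag{1}
$$

of the Gaussian channel $B_i=C_iB_{i-1}+D_iA_i+V_i$. Here $\mathcal P_{[0,n]}(\kappa)$ consists of all feedback input distributions whose average cost, quadratic in the inputs and outputs, is at most $\kappa$. Their main result [1, Theorem IV.2] is a separation principle. An optimal input is the sum of an LQG control, computed from a Riccati equation, and an independent Gaussian process, computed by water-filling. The infinite horizon version is [1, Theorem V.1].

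For a memoryless Gaussian channel with a quadratic input cost, problem (1) is elementary. Each output entropy is bounded in terms of second moments, and independent Gaussian inputs meet the bounds. This paper shows that, after one substitution, the same argument solves the problem with memory.

### A. Contributions

The results are those of [1]. The contribution is their derivation, under the assumptions of Definition II.1.

i) The finite horizon theorem is proved with the supremum taken over all input distributions, including its Lagrangian and dynamic programming statements (Theorem III.1). No interior point condition is needed. The argument also covers arbitrary memory on past outputs (Corollary III.1).

ii) For time-invariant, stabilizable and detectable channels, the infinite horizon theorem is deduced, including its ergodic statements (Theorem IV.1).

iii) For the same channels, and power above the optimal LQG cost, the coding theorem is reduced to that of a memoryless channel (Theorem V.1).

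The results of [1, Sections II and III] on general nonlinear channels are neither used nor reproved.

### B. Literature Review

Directed information is due to Massey [4], and the maximum entropy approach to Gaussian feedback channels with memory to Cover and Pombra [5]. The derivation in [1] builds on the information structure theorems of [3]. Related Gaussian models with arbitrary output memory are treated in [6].

The closest later work is that of Chen and Gündüz [7], on time-invariant controllable systems. Their achievability proof adds an independent Gaussian signal to the LQG control, computes its extra cost, and converts the system into a memoryless channel. The substitution used below is the same as theirs, and the direct part of Section V follows their construction. Their converse is a separate and longer argument, based on showing that linear Gaussian policies maximize mutual information.

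Rips and Sabag [8] treat the more general case of noisy state observations, by Kalman filtering, a structural result for optimal policies, and a convex relaxation. Their bound has a cost constraint in completed-square form, and it specializes to the capacity formula of Section IV. Jahangiri and Talebi [9] prove that the bound is tight under regularity assumptions.

The individual tools used here are classical. They are completion of squares along a controlled trajectory [10, Ch. 8], whose one-step form also appears in [1], the entropy bound for memoryless Gaussian channels [11, Ch. 9], and MIMO water-filling [12].

### C. Discussion of Methodology and Main Results

The derivations in [1], [7], [8] pass through the optimality of a restricted class of strategies. Here the square is completed first, for an arbitrary input. Let $\Gamma_i$ be the LQG gain, and let $K_i$ be the second moment matrix of $A_i-\Gamma_iB_{i-1}$. Lemma III.1 shows that

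$$
\text{total cost}=\text{optimal LQG cost}+\sum_i\operatorname{tr}(H_iK_i),\qquad
I(A^n\to B^n)\le\frac12\sum_i\log\frac{|D_iK_iD_i^T+K_{V_i}|}{|K_{V_i}|},
$$

where the matrices $H_i\succ0$ do not depend on the input. Every sequence $K_i\succeq0$ is realized, with equality, by independent Gaussian variables. This is already the separation principle.

The steps of [1] are replaced as follows.

| Step in [1] | Replacement |
|---|---|
| Information structure theorem of [3] | Not needed |
| Realization of kernels by uniform random variables | Not needed |
| Optimality of jointly Gaussian processes | One entropy bound per letter |
| Lagrange duality over input distributions | Choice of a scalar water level |
| Dynamic programming over randomized strategies | A telescoping sum |
| Ergodic stochastic control theory | A Cesàro limit and the ergodic theorem |

## II. Channel Model and Input Distributions

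Logarithms are natural, $|M|$ is the determinant of $M$, and $\|x\|_M^2\triangleq x^TMx$. A matrix is *stable* if its eigenvalues lie in the open unit disc. Histories are written $A^i=(A_0,\dots,A_i)$ and $B^i=(B_{-1},B_0,\dots,B_i)$. Thus, as in [1], the initial output is known at both ends.

**Definition II.1** (Gaussian Linear Channel Model G-LCM-B.1). The inputs $A_i\in\mathbb R^q$, the outputs $B_i\in\mathbb R^p$, $i=0,\dots,n$, and the cost satisfy

$$
B_i=C_iB_{i-1}+D_iA_i+V_i,\qquad c_{0,n}\triangleq\sum_{i=0}^n\Big(\|A_i\|^2_{R_i}+\|B_{i-1}\|^2_{Q_i}\Big), \tag{2}
$$

under three assumptions:

(i) $V_i\sim N(0,K_{V_i})$ is independent of $(A^i,B^{i-1})$, and $K_{V_i}\succ0$;

(ii) $R_i\succ0$ and $Q_i\succeq0$;

(iii) $B_{-1}$ is square integrable (for example, deterministic).

An input distribution is any sequence of kernels $\mathbf P(da_i|a^{i-1},b^{i-1})$. It belongs to $\mathcal P_{[0,n]}(\kappa)$ if $\mathbf E\,c_{0,n}\le(n+1)\kappa$. If this set is empty, the capacity (1) is defined to be zero. By (ii) and (iii), the expected cost is finite if and only if all $A_i$ are square integrable, and then all $B_i$ are square integrable too.

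Two properties of differential entropy are used [11, Ch. 8]. Conditioning does not increase it. Also, $h(Y)\le\frac12\log|2\pi e\,\mathbf E YY^T|$, with equality for zero-mean Gaussian $Y$.

## III. FTFI Capacity of Gaussian Linear Channel Models & The LQG Theory

In this section, problem (1) is reduced to a memoryless problem, which is then solved.

### A. Reduction to a Memoryless Channel

Set $P_{n+1}=0$, and for $i=n,\dots,0$ define the Riccati recursion

$$
H_i=R_i+D_i^TP_{i+1}D_i,\qquad \Gamma_i=-H_i^{-1}D_i^TP_{i+1}C_i,\qquad P_i=Q_i+C_i^TP_{i+1}C_i-\Gamma_i^TH_i\Gamma_i. \tag{3}
$$

Expanding both sides gives, for all $a$ and $b$,

$$
\|a\|^2_{R_i}+\|b\|^2_{Q_i}+\|C_ib+D_ia\|^2_{P_{i+1}}=\|b\|^2_{P_i}+\|a-\Gamma_ib\|^2_{H_i}. \tag{4}
$$

If $P_{i+1}\succeq0$ then $H_i\succ0$, and the choice $a=\Gamma_ib$ shows that $P_i\succeq0$. Hence the recursion is well defined. Put

$$
m_n\triangleq\mathbf E\|B_{-1}\|^2_{P_0}+\sum_{i=0}^n\operatorname{tr}(P_{i+1}K_{V_i}),\qquad
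f_i(K)\triangleq\frac12\log\frac{|D_iKD_i^T+K_{V_i}|}{|K_{V_i}|}.
$$

**Lemma III.1** (Cost and information of an arbitrary input). *For any input distribution of finite expected cost, let $Z_i\triangleq A_i-\Gamma_iB_{i-1}$ and $K_i\triangleq\mathbf E Z_iZ_i^T$. Then*

$$
\mathbf E\,c_{0,n}=m_n+\sum_{i=0}^n\operatorname{tr}(H_iK_i), \tag{5}
$$

$$
I(A^n\to B^n)\le\sum_{i=0}^nf_i(K_i). \tag{6}
$$

*Equality holds in (6) if each $Z_i$ is zero-mean Gaussian and independent of $(A^{i-1},B^{i-1})$.*

*Proof.* Since $V_i$ has zero mean and is independent of $(A_i,B_{i-1})$,

$$
\mathbf E\|B_i\|^2_{P_{i+1}}=\mathbf E\|C_iB_{i-1}+D_iA_i\|^2_{P_{i+1}}+\operatorname{tr}(P_{i+1}K_{V_i}).
$$

The expectation of (4) at $(a,b)=(A_i,B_{i-1})$ therefore reads

$$
\mathbf E\big\{\|A_i\|^2_{R_i}+\|B_{i-1}\|^2_{Q_i}\big\}=\mathbf E\|B_{i-1}\|^2_{P_i}-\mathbf E\|B_i\|^2_{P_{i+1}}+\operatorname{tr}(P_{i+1}K_{V_i})+\operatorname{tr}(H_iK_i). \tag{7}
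$$

Summing over $i$ gives (5). Next, the vector

$$
Y_i\triangleq B_i-(C_i+D_i\Gamma_i)B_{i-1}=D_iZ_i+V_i \tag{8}
$$

differs from $B_i$ by a function of $B^{i-1}$, and $\mathbf E Y_iY_i^T=D_iK_iD_i^T+K_{V_i}$. Hence

$$
I(A^i;B_i|B^{i-1})=h(Y_i|B^{i-1})-h(V_i)\le h(Y_i)-h(V_i)\le f_i(K_i). \tag{9}
$$

These entropies are finite, since they lie between $h(Y_i|A^i,B^{i-1})=h(V_i)$ and the Gaussian bound. Under the stated condition, $Y_i$ is zero-mean Gaussian and independent of $B^{i-1}$, so both inequalities are equalities. ∎

Note that (8), (9) and the equality condition hold for any choice of gains $\Gamma_i$.

### B. Optimal Strategies for G-LCM-B.1

The optimal covariances are given by the usual water-filling. Since $H_i\succ0$, the spectral theorem gives an invertible $T_i$ with

$$
T_i^TH_iT_i=I,\qquad T_i^TD_i^TK_{V_i}^{-1}D_iT_i=\operatorname{diag}(\lambda_{i1},\dots,\lambda_{iq}).
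$$

For $s>0$ define

$$
k_{ij}(s)\triangleq\Big(\frac1{2s}-\frac1{\lambda_{ij}}\Big)^+,\qquad K_i(s)\triangleq T_i\operatorname{diag}\big(k_{i1}(s),\dots,k_{iq}(s)\big)T_i^T, \tag{10}
$$

where $k_{ij}(s)=0$ if $\lambda_{ij}=0$. Then $\operatorname{tr}(H_iK_i(s))=\sum_jk_{ij}(s)$, and Hadamard's inequality shows (Appendix A) that $K_i(s)$ attains

$$
\psi_i(s)\triangleq\max_{K\succeq0}\big\{f_i(K)-s\operatorname{tr}(H_iK)\big\}. \tag{11}
$$

Finally, let

$$
r(n+1)=s(n+1)\kappa,\qquad r(i)=r(i+1)+\psi_i(s)-s\operatorname{tr}(P_{i+1}K_{V_i}). \tag{12}
$$

**Theorem III.1** (Separation principle for FTFI capacity). *Consider the channel of Definition II.1, and put $\rho\triangleq(n+1)\kappa-m_n$. The set $\mathcal P_{[0,n]}(\kappa)$ is nonempty if and only if $\rho\ge0$. Assume that $\rho\ge0$.*

*(a) The FTFI capacity is*

$$
C^{FB}_{A^n\to B^n}(\kappa)=\max\Big\{\sum_{i=0}^nf_i(K_i):\ K_i\succeq0,\ \sum_{i=0}^n\operatorname{tr}(H_iK_i)\le\rho\Big\}. \tag{13}
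$$

*For any maximizer $(K_i^*)$, it is achieved by*

$$
A_i=\Gamma_iB_{i-1}+Z_i,\qquad Z_i\sim N(0,K_i^*)\ \text{ independent of }(A^{i-1},B^{i-1}). \tag{14}
$$

*Under this strategy, $K_{B_i}\triangleq\mathbf E B_iB_i^T$ satisfies*

$$
K_{B_i}=(C_i+D_i\Gamma_i)K_{B_{i-1}}(C_i+D_i\Gamma_i)^T+D_iK_i^*D_i^T+K_{V_i}. \tag{15}
$$

*(b) Equivalently,*

$$
C^{FB}_{A^n\to B^n}(\kappa)=\inf_{s>0}\big\{-s\,\mathbf E\|B_{-1}\|^2_{P_0}+r(0)\big\}. \tag{16}
$$

*If some $D_i\ne0$, there is an $s^*>0$ with $\sum_{i,j}k_{ij}(s^*)=\rho$. It attains the infimum, and $K_i^*=K_i(s^*)$ is a maximizer in (13).*

*(c) Fix $s>0$. Define the cost-to-go*

$$
W_i(b)\triangleq s(n+1)\kappa+\sup\sum_{j=i}^n\Big(f_j(K_j)-s\,\mathbf E\big\{\|A_j\|^2_{R_j}+\|B_{j-1}\|^2_{Q_j}\big\}\Big),
$$

*where $B_{i-1}=b$, and the supremum is over strategies $A_j=g_j(B_{j-1})+N_j$ with $g_j$ measurable and $N_j\sim N(0,K_j)$ independent of the past. Then*

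$$
W_i(b)=-s\|b\|^2_{P_i}+r(i). \tag{17}
$$

*With $W_{n+1}\equiv s(n+1)\kappa$ and $N\sim N(0,K)$ independent of $V_i$, the dynamic programming recursion*

$$
W_i(b)=\max_{u,\,K\succeq0}\Big\{f_i(K)-s\big[\operatorname{tr}(R_iK)+\|u\|^2_{R_i}+\|b\|^2_{Q_i}\big]+\mathbf E\,W_{i+1}(C_ib+D_iu+D_iN+V_i)\Big\} \tag{18}
$$

*holds, and its maximum is attained at $u=\Gamma_ib$, $K=K_i(s)$.*

*Proof.* By (5), the least expected cost is $m_n$, attained with $Z_i=0$. This gives the feasibility criterion.

(a) The maximum in (13) exists by compactness. By Lemma III.1, no feasible input exceeds it, while (14) is feasible and attains it. Equation (15) follows from (8), because under (14) the vector $Y_i$ has zero mean and is independent of $B_{i-1}$.

(b) For all $(K_i)$ feasible in (13) and all $s>0$, (11) and (12) give

$$
\sum_{i=0}^nf_i(K_i)\le s\rho+\sum_{i=0}^n\psi_i(s)=-s\,\mathbf E\|B_{-1}\|^2_{P_0}+r(0). \tag{19}
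$$

If some $D_i\ne0$, then $\sum_{i,j}k_{ij}(s)$ is continuous, vanishes for large $s$, and tends to infinity as $s\downarrow0$. So it equals $\rho$ at some $s^*$, and (19) is an equality at $s=s^*$, $K_i=K_i(s^*)$. If all $D_i=0$, both sides of (16) are zero.

(c) Strategies of infinite cost contribute $-\infty$. For the others, the second moment matrix of $A_j-\Gamma_jB_{j-1}$ is at least $K_j$, with equality when $g_j(b)=\Gamma_jb$. Thus (5), applied on $[i,n]$, and (11) give (17). By (17) and (4), the expression in braces in (18) equals

$$
-s\|b\|^2_{P_i}-s\|u-\Gamma_ib\|^2_{H_i}+\big[f_i(K)-s\operatorname{tr}(H_iK)\big]-s\operatorname{tr}(P_{i+1}K_{V_i})+r(i+1). \tag{20}
$$

This is largest at $u=\Gamma_ib$, $K=K_i(s)$, where it equals $W_i(b)$. ∎

**Remark III.1** (Correspondence with [1, Theorem IV.2]).

(a) The Riccati matrix of [1] is $P(i)=sP_i$. With this substitution, (3), (12) and (15)–(18) are the equations of that theorem. The multiplier $s$ cancels from the gain.

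(b) Every strategy in part (c), started at time $0$, has directed information $\sum_jf_j(K_j)$, because $B_j$ is conditionally Gaussian given $B^{j-1}$. This class contains (14). Optimizing over it therefore gives the FTFI capacity, which is part (a) of that theorem.

(c) The supremum over $s$ printed in part (f) of that theorem must be read as an infimum, as in the introduction of [1]. Admitting $s=0$ changes nothing, since the bound (19) is then infinite unless all $D_i=0$.

(d) The map $z\mapsto\Gamma_ib+z$ is a bijection, so (14) is information lossless in the terminology of [1].

### C. Arbitrary Memory on Past Outputs

Let $S_i$ be the column vector which stacks the known, square integrable initial data and the outputs $B_0,\dots,B_{i-1}$. Replace $B_{i-1}$ by $S_i$ in both parts of (2), with $C_i$ and $Q_i\succeq0$ of matching sizes. This includes the models G-LCM-A and G-LCM-B.J of [1]. Then

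$$
S_{i+1}=\bar C_iS_i+\bar D_iA_i+\bar V_i,\qquad
\bar C_i=\begin{bmatrix}I\\C_i\end{bmatrix},\quad
\bar D_i=\begin{bmatrix}0\\D_i\end{bmatrix},\quad
\bar V_i=\begin{bmatrix}0\\V_i\end{bmatrix}.
$$

**Corollary III.1** (Arbitrary output memory). *Keep assumptions (i) and (ii). Compute (3) and $m_n$ from $\bar C_i,\bar D_i,\bar V_i$ and $S_0$, and leave $f_i$ unchanged. If $\rho\ge0$, the FTFI capacity is (13), and it is achieved by (14) with $S_i$ in place of $B_{i-1}$.*

*Proof.* The proof of (5) needs neither square matrices $C_i$ nor nonsingular noise, so it applies to $S_i$. Inequality (9) holds with $Y_i=B_i-(C_i+D_i\Gamma_i)S_i$. These two facts prove (13) and (14) as before. ∎

In particular, linear Gaussian strategies are optimal for G-LCM-A, which is [1, Theorem IV.1].

## IV. Feedback Capacity of Time-Invariant Channels & The Infinite Horizon LQG Theory

Let $C,D,R,Q,K_V$ be independent of time, and write $Q=G^TG$. As in [1], assume that

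- $(C,D)$ is *stabilizable*, that is, $C+DL$ is stable for some $L$;
- $(G,C)$ is *detectable*, that is, $C-L'G$ is stable for some $L'$.

Write (3) as $P_i=\Phi(P_{i+1})$. The iterates $\Phi^k(0)$ converge to the unique solution $P\succeq0$ of the algebraic Riccati equation $P=\Phi(P)$. The corresponding gain $\Gamma$ makes $F\triangleq C+D\Gamma$ stable. These standard facts are proved in Appendix B.

Let $H,f,k_j(s),K(s),\psi(s)$ be the quantities of Section III with $P_{i+1}=P$, and define

$$
\kappa_{\min}\triangleq\operatorname{tr}(PK_V),\qquad J(s)\triangleq s(\kappa-\kappa_{\min})+\psi(s).
$$

**Theorem IV.1** (Per unit time limit). *Let the channel of Definition II.1 be time-invariant, stabilizable and detectable. If $\kappa<\kappa_{\min}$, then $\mathcal P_{[0,n]}(\kappa)$ is empty for all large $n$. Assume that $\kappa\ge\kappa_{\min}$.*

*(a) The limit $C^{FB}_{A^\infty\to B^\infty}(\kappa)\triangleq\lim_n\frac1{n+1}C^{FB}_{A^n\to B^n}(\kappa)$ exists, and*

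$$
C^{FB}_{A^\infty\to B^\infty}(\kappa)=\max\big\{f(K):K\succeq0,\ \operatorname{tr}(HK)\le\kappa-\kappa_{\min}\big\}=\inf_{s>0}J(s). \tag{21}
$$

*The limit is the same if only time-invariant kernels $\pi(da_i|b_{i-1})$ are allowed. If $D\neq0$, the extrema are attained at $K^*=K(s^*)$ and $s^*$, where $\sum_jk_j(s^*)=\kappa-\kappa_{\min}$. If $D=0$, then $K^*=0$ is a maximizer.*

*(b) For $s>0$, the function $W(b)=-s\|b\|_P^2$ satisfies*

$$
J(s)+W(b)=\max_{u,\,K\succeq0}\Big\{f(K)+s\kappa-s\big[\operatorname{tr}(RK)+\|u\|_R^2+\|b\|_Q^2\big]+\mathbf E\,W(Cb+Du+DN+V_0)\Big\},
$$

*with $N$ as in (18). The maximum is attained at $u=\Gamma b$, $K=K(s)$.*

*(c) Let $A_i=\Gamma B_{i-1}+Z_i$, with $Z_i\sim N(0,K^*)$ independent of the past. In this part $B_{-1}$ may have any distribution. The output has the unique invariant distribution $N(0,K_B)$, where*

$$
K_B=FK_BF^T+DK^*D^T+K_V.
$$

*The cost and the directed information density $\imath_n\triangleq\sum_{i=0}^n\log\frac{p(B_i|B^{i-1},A^i)}{p(B_i|B^{i-1})}$ satisfy, almost surely,*

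$$
\frac{\imath_n}{n+1}\to C^{FB}_{A^\infty\to B^\infty}(\kappa),\qquad \frac{c_{0,n}}{n+1}\to\kappa_{\min}+\operatorname{tr}(HK^*)\le\kappa .
$$

*The first limit also holds in $L^1$. So does the second if $B_{-1}$ is square integrable.*

*Proof.* At horizon $n$, one has $P_{i+1}=\Phi^{n-i}(0)$. The value (11) is continuous in $P_{i+1}$ (Appendix A). Taking Cesàro means therefore gives

$$
\frac{m_n}{n+1}\to\kappa_{\min},\qquad\frac1{n+1}\sum_{i=0}^n\psi_i(s)\to\psi(s). \tag{22}
$$

The first limit settles the case $\kappa<\kappa_{\min}$.

(a) The second equality in (21) and the optimizers follow from the argument for (19), with a single summand. By (19), (22) and $J(s)\ge0$, the upper limit of $\frac1{n+1}C^{FB}_{A^n\to B^n}(\kappa)$ is at most $J(s)$ for every $s>0$. Hence it is at most $f(K^*)$. If $\kappa=\kappa_{\min}$, this value is zero and (a) follows.

For the lower bound, note that (4) and (7) also hold with every $P_i$ replaced by $P$. Summing (7) and dropping the term $-\mathbf E\|B_n\|_P^2$ gives, for all square integrable inputs,

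$$
\mathbf E\,c_{0,n}\le\mathbf E\|B_{-1}\|_P^2+(n+1)\kappa_{\min}+\sum_{i=0}^n\mathbf E\|A_i-\Gamma B_{i-1}\|_H^2. \tag{23}
$$

Let $\kappa>\kappa_{\min}$ and $0<\theta<1$. By (23), the time-invariant strategy $A_i=\Gamma B_{i-1}+Z_i$, with $Z_i\sim N(0,\theta K^*)$ independent of the past, is feasible for all large $n$. By the equality case of (9), its directed information is $(n+1)f(\theta K^*)$. Now let $\theta\uparrow1$.

(b) The expression in braces is (20), with $P_i=P_{i+1}=P$ and with $s\kappa$ in place of $r(i+1)$.

(c) By (8), $B_i=FB_{i-1}+Y_i$, where $Y_i=DZ_i+V_i$. The terms of $\imath_n$ are $\log\big(p_V(V_i)/p_Y(Y_i)\big)$, where $p_V$ and $p_Y$ are the Gaussian densities of $V_i$ and $Y_i$. They are i.i.d. with mean $f(K^*)$, so the law of large numbers gives the first limit.

Extend $(Z_i,V_i)$ to an i.i.d. sequence indexed by all integers, and put $\tilde B_i=\sum_{k\ge0}F^kY_{i-k}$. Then $\tilde B_i\sim N(0,K_B)$, and

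$$
B_i-\tilde B_i=F^{i+1}(B_{-1}-\tilde B_{-1}) \tag{24}
$$

decays geometrically. So $B_i$ converges in law to $N(0,K_B)$ from every initial distribution, and this invariant distribution is unique.

Let $\tilde c_{0,n}$ be the cost along $\tilde B_i$ and $\tilde A_i=\Gamma\tilde B_{i-1}+Z_i$. Its summands are stationary and ergodic, being the shifts of one function of an i.i.d. sequence. By (7) and stationarity, their mean is $\kappa_{\min}+\operatorname{tr}(HK^*)$. By the ergodic theorem, $\tilde c_{0,n}/(n+1)$ converges to this mean almost surely and in $L^1$. The square root of the cost is a seminorm of the trajectory, so (24) gives

$$
\big|\sqrt{c_{0,n}}-\sqrt{\tilde c_{0,n}}\big|\le\beta\,\|B_{-1}-\tilde B_{-1}\|
$$

with a constant $\beta$ independent of $n$. After division by $\sqrt{n+1}$, the right side tends to zero almost surely, and in $L^2$ if $B_{-1}$ is square integrable. This proves the second limit in both senses. ∎

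With $sP$ as the Riccati matrix, these are the statements of [1, Theorem V.1].

**Remark IV.1** (Comparison with earlier formulas).

(a) The basis in (10) diagonalizes both $H$ and $D^TK_V^{-1}D$. The closed form in [7, Theorem 1] uses an eigenbasis of the second matrix alone, which can give a smaller value. For example, take $C=Q=0$, $D=(1\ \ 0)$, $K_V=1$ and $R=\left[\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right]$. Then (21) equals $\frac12\log(1+2\kappa/3)$, whereas diagonal covariances give at most $\frac12\log(1+\kappa/2)$.

(b) The scalar example of [1] with $Q=0$ and $|C|>1$ is not detectable, so it lies outside both infinite horizon theorems. In that example $P_i=0$, and Theorem III.1 gives the capacity of the memoryless channel. The positive power threshold found for it in [1] comes from the additional requirement $|C+D\Gamma|<1$.

## V. Relation to Coding Theorems

**Definition V.1** (Feedback codes). A message $X$ is uniform on $\{1,\dots,M_n\}$, and $X,B_{-1},V_0,\dots,V_n$ are independent. A code consists of encoders $A_i=e_i(X,B^{i-1})$ with $\mathbf E\,c_{0,n}\le(n+1)\kappa$, and a decoder which observes $B^n$. A rate is achievable if it is at most $\liminf_n\frac1{n+1}\log M_n$ for codes, defined for all large $n$, whose error probabilities $\epsilon_n$ tend to zero.

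The direct part below uses the coding theorem for memoryless Gaussian channels [12], [14, Ch. 7], in the following form. For the channel $Y_i=Dz_i+V_i$ and any $\eta>0$, every rate below $\max\{f(K):K\succeq0,\ \operatorname{tr}(HK)\le\eta\}$ is achievable without feedback, by codewords satisfying $\sum_{i=0}^n\|z_i\|_H^2\le(n+1)\eta$.

**Theorem V.1** (Coding theorem). *Under the assumptions of Theorem IV.1, and for $\kappa>\kappa_{\min}$, the supremum of the achievable rates is (21).*

*Proof.* Given $(A^i,B^{i-1})$, the output $B_i$ is independent of $X$. Fano's inequality and the chain rule therefore give

$$
(1-\epsilon_n)\log M_n-\log2\le\sum_{i=0}^nI(X;B_i|B^{i-1})\le I(A^n\to B^n)\le C^{FB}_{A^n\to B^n}(\kappa).
$$

With Theorem IV.1(a), this proves the converse.

For the direct part, take a code for the memoryless channel with $\eta=\theta(\kappa-\kappa_{\min})$, where $0<\theta<1$, and transmit $A_i=\Gamma B_{i-1}+z_i(X)$. The decoder computes $B_i-FB_{i-1}=Dz_i(X)+V_i$, so the error probability is that of the memoryless code. By (23), the cost constraint holds for all large $n$. Hence every rate below $f(\theta K^*)$ is achievable. Now let $\theta\uparrow1$. ∎

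## VI. Conclusion

For the channels of Definition II.1, the separation principle rests on two properties of the LQG control. Any deviation from it is charged exactly by its second moment, and the receiver can subtract the control because it is a function of past outputs. Both properties hold for every input of finite cost. The linear, Markov and Gaussian form of an optimal input then follows from the equality case of one entropy bound.

## Appendix

The two arguments below are standard (see [12] and [13], respectively) and are included for completeness.

### A. Water-Filling

The index $i$ is omitted. Write $K=TMT^T$ with $M\succeq0$, and let $\Lambda=\operatorname{diag}(\lambda_j)$. Then $\operatorname{tr}(HK)=\operatorname{tr}M$, and the identity $|I+UV|=|I+VU|$ gives $f(K)=\frac12\log|I+\Lambda^{1/2}M\Lambda^{1/2}|$. By Hadamard's inequality, the determinant of a positive definite matrix is at most the product of its diagonal entries. Hence

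$$
f(K)-s\operatorname{tr}(HK)\le\sum_{j=1}^q\Big(\tfrac12\log(1+\lambda_jM_{jj})-sM_{jj}\Big),
$$

with equality for diagonal $M$. The $j$th summand is concave in $M_{jj}\ge0$, and differentiation shows that it is largest at $M_{jj}=k_j(s)$. So $K(s)$ attains (11).

The maximum of the $j$th summand is continuous in $\lambda_j\ge0$. The $\lambda_j$ are the eigenvalues of $H^{-1/2}D^TK_V^{-1}DH^{-1/2}$, so $\psi(s)$ is continuous in $H\succ0$. ∎

### B. The Algebraic Riccati Equation

By (4), for $P\succeq0$,

$$
\|b\|^2_{\Phi(P)}=\min_a\big\{\|a\|_R^2+\|b\|_Q^2+\|Cb+Da\|_P^2\big\}.
$$

Hence $\Phi$ is monotone, and for every $L$,

$$
\Phi(P)\preceq Q+L^TRL+(C+DL)^TP(C+DL), \tag{25}
$$

with equality when $L$ is the gain associated with $P$.

*Convergence.* Choose $L$ such that $E=C+DL$ is stable, and put $\Sigma=\sum_{k\ge0}(E^T)^k(Q+L^TRL)E^k$. By (25), $\Phi(\Sigma)\preceq\Sigma$. So the sequence $\Phi^k(0)$ is nondecreasing and bounded by $\Sigma$. Its limit is a fixed point, since $\Phi$ is continuous.

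*Stability.* Any fixed point $P\succeq0$, with gain $\Gamma$ and $F=C+D\Gamma$, satisfies $P=G^TG+\Gamma^TR\Gamma+F^TPF$. Suppose that $Fv=\lambda v$ with $v\neq0$ and $|\lambda|\ge1$. Then

$$
0\ge(1-|\lambda|^2)\,v^*Pv=(Gv)^*Gv+(\Gamma v)^*R\,\Gamma v,
$$

so $Gv=0$ and $\Gamma v=0$. Consequently $(C-L'G)v=\lambda v$ for every $L'$, which contradicts detectability.

*Uniqueness.* If $P'\succeq0$ is another fixed point, (25) with $L=\Gamma$ gives $P'-P\preceq F^T(P'-P)F$. Iterating and using the stability of $F$ yields $P'\preceq P$. By symmetry, $P'=P$. ∎

## References

[1] C. D. Charalambous, C. K. Kourtellaris, and S. Loyka, "Capacity achieving distributions & information lossless randomized strategies for feedback channels with memory: The LQG theory of directed information-Part II," arXiv:1604.01056, 2016.

[2] C. D. Charalambous, C. K. Kourtellaris, and S. Loyka, "Capacity achieving distributions and separation principle for feedback Gaussian channels with memory: The LQG theory of directed information," *IEEE Trans. Inf. Theory*, vol. 64, no. 9, 2018.

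[3] C. K. Kourtellaris and C. D. Charalambous, "Information structures for feedback capacity of channels with memory and transmission cost: Stochastic optimal control and variational equalities," *IEEE Trans. Inf. Theory*, vol. 64, no. 7, pp. 4962–4992, 2018; arXiv:1512.04514.

[4] J. L. Massey, "Causality, feedback and directed information," in *Proc. Int. Symp. Information Theory and its Applications*, 1990, pp. 303–305.

[5] T. M. Cover and S. Pombra, "Gaussian feedback capacity," *IEEE Trans. Inf. Theory*, vol. 35, no. 1, pp. 37–43, 1989.

[6] C. D. Charalambous, C. K. Kourtellaris, S. Loyka, and I. Tzortzis, "The capacity of unstable dynamical systems-interaction of control and information transmission," in *Proc. IEEE Int. Symp. Information Theory*, 2017.

[7] G. Chen and D. Gündüz, "Implicit communication in linear quadratic Gaussian control systems," arXiv:2509.16146, 2025.

[8] A. Rips and O. Sabag, "Communication over LQG control systems: A convex optimization approach to capacity," arXiv:2509.17002, 2025.

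[9] S. Jahangiri and H. A. Talebi, "Integrated control and communication in LQG systems," arXiv:2512.18535, 2025.

[10] K. J. Åström, *Introduction to Stochastic Control Theory*. Academic Press, 1970.

[11] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[12] E. Telatar, "Capacity of multi-antenna Gaussian channels," *European Trans. Telecommunications*, vol. 10, no. 6, pp. 585–595, 1999.

[13] P. R. Kumar and P. Varaiya, *Stochastic Systems: Estimation, Identification, and Adaptive Control*. Prentice Hall, 1986.

[14] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.
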